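# A Short Proof That One Graph Suffices for Multiple Density-Based Clustering Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** HDBSCAN\* derives a clustering hierarchy from a minimum spanning tree whose edge weights depend on a parameter $mpts$. Araujo Neto, Sander, Campello and Nascimento showed that the relative neighborhood graphs of these weights are nested, so that the graph for the largest value of $mpts$ contains the trees for all smaller values. Their proof uses a contradiction and repeated case distinctions. We give a direct proof that needs neither. The inequality defining the graph can be rewritten so that the parameter occurs only on its larger side, and the nesting can then be read off. The proof is self-contained, covers every minimum spanning tree when weights are tied, and does not require the triangle inequality.

## I. Introduction

Density-based clustering looks for groups of points that are separated by sparsely populated regions. HDBSCAN\* [5] finds such groups at all density levels at once, using a minimum spanning tree (MST) of a complete weighted graph $G_{mpts}$ on the data. The weights depend on a smoothing parameter $mpts$. A suitable value is seldom known in advance, so one would like to have the trees for all $mpts \le k_{max}$ without processing a complete graph each time.

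Araujo Neto, Sander, Campello and Nascimento [1] achieved this with the relative neighborhood graph $RNG^i$ of the weights of $G_i$. Their main result (Theorems 1 and 2 and Corollary 1 of [1]) is that, for a symmetric distance satisfying the triangle inequality,

$$MST(G_i)\ \subseteq\ RNG^{i}\ \subseteq\ RNG^{k_{max}}\qquad\text{for all } i\le k_{max}.$$

The first inclusion adapts a classical fact, and most of the work in [1] goes into the second. A pair of points belongs to $RNG^i$ when it is not the strictly heaviest side of any triangle. All three sides can become heavier as $i$ grows, so it appears necessary to track which term determines each weight.

The contribution of this paper is a proof in which no such tracking occurs. We show the following:

1. The first inclusion follows from the classical exchange of one tree edge, with no need to verify the triangle inequality.
2. In the definition of $RNG^i$, the weight of the pair being tested can be replaced by its original distance, which does not depend on $i$. This gives the second inclusion.
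3. As a by-product, the same replacement gives the exact value of $mpts$ at which each edge enters the graph.

Section II reviews earlier work, and Section III fixes the definitions. Section IV contains the proofs, Section V compares them with the original ones, and Section VI concludes.

## II. Related Work

Toussaint [8] introduced the relative neighborhood graph (RNG) and proved that it contains the Euclidean MST. Our proof of Theorem 1 is the standard exchange argument for that fact. We include it for completeness and claim no novelty for it.

The closest work is [1], to which Definition 1, Theorems 1 and 2 and Corollary 1 below are due. Its proof of the nesting also contains the seed of ours: its first case distinction shows that a pair missing from $RNG^{k_{max}}$ has weight equal to its original distance. There, this fact is used at the single value $k_{max}$, as preparation for further case distinctions. We use the reason behind it to restate the definition for all values of the parameter, which makes the remaining analysis unnecessary.

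The method of [1] was developed further in a journal article [2] and a thesis [3]. The later CORE-SG method [4] replaces the RNG with the union of a $k_{max}$-nearest-neighbor graph and one MST of $G_{k_{max}}$. The proof in the arXiv version of [1] is the simplest earlier proof of the nesting that we know, and it is the one we compare against. We have not been able to examine the full texts of [2]–[4].

Other ways to avoid the complete graph use higher-order Delaunay edges in the plane [6] or well-separated pairs [9]. Like [4], they find an MST within a different set of candidate edges, which is a different statement from the one proved here. Gagolewski [7] points out that the weights of $G_{mpts}$ are often tied even when all original distances are distinct, so that there can be many MSTs. Our statements apply to all of them.

## III. Background

### A. HDBSCAN\*

Let $X$ be a dataset of $n$ points, and let $d$ be a nonnegative symmetric function on $X\times X$ with $d(p,p)=0$. We assume nothing else about $d$. For $1\le i\le n$, the *core distance* $c_i(p)$ is the distance from $p$ to its $i$-th nearest neighbor, that is, the $i$-th smallest of the $n$ numbers $d(p,q)$, $q\in X$.

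For $mpts=i$ and a radius $\varepsilon$, HDBSCAN\* keeps the points with $c_i(p)\le\varepsilon$ and links two of them if their distance is at most $\varepsilon$. The connected components are the clusters, and varying $\varepsilon$ produces the hierarchy.

### B. Mutual Reachability Graphs

The smallest radius at which distinct points $p$ and $q$ are linked is their *mutual reachability distance*

$$mrd_i(p,q)=\max\{c_i(p),\,c_i(q),\,d(p,q)\}. \tag{1}$$

By definition, $c_i(p)$ is nondecreasing in $i$. Hence so is $mrd_i(p,q)$.

The *mutual reachability graph* $G_i$ is the complete undirected graph on $X$ with edge weights $mrd_i$. HDBSCAN\* builds its hierarchy from the core distances and an MST of $G_i$ [5].

## IV. Approach

We first treat a single value of $mpts$ and then compare different values. Subsections A and B form the complete proof, and they use no outside result.

### A. The RNG for One Value of $mpts$

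**Definition 1.** The graph $RNG^i$ has vertex set $X$. Distinct points $a$ and $b$ are adjacent in it if and only if

$$mrd_i(a,b)\le\max\{mrd_i(a,x),\,mrd_i(b,x)\}\quad\text{for all } x\ne a,b. \tag{2}$$

We write $RNG^i_j$ for this graph with edge weights $mrd_j$.

**Theorem 1.** *Every MST of $G_i$ is contained in $RNG^i_i$.*

*Proof.* Let $(a,b)$ be an edge of an MST $T$ of $G_i$, and let $x\ne a,b$. Deleting $(a,b)$ splits $T$ into two trees, one containing $a$ and the other containing $b$. Since $x$ lies in one of them, one of the edges $(a,x)$, $(b,x)$ joins them into a spanning tree again. By the minimality of $T$, that edge has weight at least $mrd_i(a,b)$. This gives (2). ∎

### B. One RNG for All Values of $mpts$

**Theorem 2.** *$RNG^i\subseteq RNG^{k_{max}}$ for all $i\le k_{max}$.*

*Proof.* The left side of (2) is the largest of $c_i(a)$, $c_i(b)$ and $d(a,b)$. The first two never exceed the right side, because $c_i(a)\le mrd_i(a,x)$ and $c_i(b)\le mrd_i(b,x)$. So, for every $i$, condition (2) is equivalent to

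$$d(a,b)\le\max\{mrd_i(a,x),\,mrd_i(b,x)\}\quad\text{for all } x\ne a,b. \tag{3}$$

The left side of (3) does not depend on $i$ and the right side is nondecreasing in $i$, so (3) remains true when $i$ is raised to $k_{max}$. ∎

Together, the two theorems allow a single graph to replace all the complete graphs.

**Corollary 1.** *For all $i\le k_{max}$, every MST of $G_i$ is contained in $RNG^{k_{max}}_i$, and these two weighted graphs have the same MSTs.*

*Proof.* The containment follows from Theorems 1 and 2. Thus $RNG^{k_{max}}_i$ is a subgraph of $G_i$ with the same minimum spanning tree weight, so each of its MSTs is also an MST of $G_i$. ∎

The only property of core distances used above is that $c_i(p)\le c_{k_{max}}(p)$ for every $p$. The results therefore hold for any two vertex weightings ordered in this way. For example, it does not matter whether a point counts as its own neighbor, and each point may have its own value of $mpts\le k_{max}$.

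### C. When an Edge Enters the RNG

This subsection is not needed for the results above. It shows that (3) also determines the first graph in the nested sequence that contains a given edge.

Fix distinct points $a$ and $b$. Let $L$ be their *lune* with respect to $d$, that is, the set of points $x\neq a,b$ with $\max\{d(a,x),d(b,x)\}<d(a,b)$. For $p\in X$, let $N(p)$ be the number of points $q\in X$ with $d(p,q)<d(a,b)$.

**Corollary 2.** *The pair $(a,b)$ is an edge of $RNG^i$ if and only if*

$$i>\max_{x\in L}\ \min\{N(a),\,N(b),\,N(x)\},$$

*where the maximum over an empty set is $0$.*

*Proof.* For $x\notin L$, the inequality in (3) always holds. For $x\in L$, it holds exactly when one of $c_i(a)$, $c_i(b)$, $c_i(x)$ is at least $d(a,b)$. By the definition of core distance, $c_i(p)\ge d(a,b)$ if and only if $i>N(p)$. ∎

## V. Comparison

Table I sets the proofs of Theorems 1 and 2 beside those in the arXiv version of [1].

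**Table I. Ingredients of the two proofs**

| | Proof in [1] | This paper |
|---|---|---|
| Properties of $d$ used | symmetry, triangle inequality | symmetry |
| Outside results | the argument of [8] | none |
| Theorem 1 | three cases to verify the triangle inequality, then [8] | one edge exchange |
| Theorem 2 | contradiction with two three-way case distinctions, the second repeated by symmetry | one equivalence |
| Numbered inequalities in the proof of Theorem 2 | 16 | 1 |

The saving in Theorem 1 arises because the exchange only compares the new edge with the old one, so the triangle inequality plays no role.

The saving in Theorem 2 comes from the form of (3). The case distinctions in [1] determine which term attains each maximum, first at $k_{max}$ and then at the smaller value, because both sides of (2) change with the parameter. In (3) only one side changes, and it can only increase, so it no longer matters which term attains the maximum.

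## VI. Conclusion

We have given a short, self-contained proof that one relative neighborhood graph contains every MST needed by HDBSCAN\* for $mpts\le k_{max}$. The core distances of two points appear on both sides of the test that decides whether they are relative neighbors, and can be dropped from the smaller side. Raising $mpts$ then only makes the test easier to pass. The argument holds for every symmetric dissimilarity. It concerns only the correctness of using the RNG, and fast algorithms for constructing that graph may still need geometric assumptions.
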